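# Sharp posterior contraction rates under the dynamic Whittle likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Kirch, Lee and Meyer estimate the time-varying spectral density of a locally stationary process by combining a bivariate Bernstein-Dirichlet process prior with a dynamic Whittle likelihood. For innovations with four moments they prove the $L_2$ contraction rate $T^{-1/12}$. We determine the exact worst-case rate of the same posterior. Suppose that the spectrum has Hölder smoothness $s_1\geqslant1$ in time and $s_2\geqslant1$ in frequency, with harmonic mean $\bar s$. For a window of order $\sqrt T$ and a sufficiently heavy-tailed prior on the polynomial degrees, the rate is $(\ln T/T)^{\bar s/(2\bar s+2)}$. This is minimax up to the logarithm and requires no knowledge of the smoothness. It holds in the worst case if and only if the innovations have at least $\min\{4,2+\bar s\}$ moments, and we find the exact slower rate below this threshold. We also obtain sup-norm contraction rates and show that a finite variance suffices for consistency.

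**Keywords:** Adaptation, Bernstein polynomial, Dirichlet process, Heavy tails, Locally stationary time series, Moving periodogram.

## 1 Introduction

When the dependence structure of a time series drifts slowly, its second-order behavior is described by a surface $f_0(u,\lambda)$ over rescaled time and frequency, the time-varying power spectral density (tv-PSD). The theory of locally stationary processes (Dahlhaus, 1997) makes it possible to ask how accurately this surface can be recovered from $T$ observations. Comparison with bivariate regression suggests an error of order $T^{-1/4}$ for a Lipschitz surface, and a smaller error for a smoother one.

Several frequentist results support this comparison. Neumann and von Sachs (1997) obtain nearly optimal rates over anisotropic classes by wavelet thresholding, under conditions on cumulants of all orders. Dahlhaus and Polonik (2006) obtain nearly optimal rates for sieve estimators based on a Whittle-type likelihood when the process is Gaussian.

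On the Bayesian side, the closest work is Tang et al. (2023). They build a *dynamic Whittle likelihood* from the moving periodogram of Häfner and Kirch (2017) and use it to update a bivariate version of the Bernstein-Dirichlet process prior of Petrone (1999). Their Theorem 3.2 shows that this BDP-DW posterior is sup-norm consistent and contracts in $L_2$ at the rate $\max\{m^{-1/4},(m/T)^{1/8}\}$, where $2m+1$ is the window length. The best choice of $m$ gives $T^{-1/12}$. We know of no faster rate for this posterior. All our references are to the arXiv text of their paper, which we have not compared with the journal version of 2026.

There are two reasons to doubt that the posterior is close to optimal. First, the classical rates for Bernstein priors in density estimation are slower than minimax (Ghosal, 2001). This led Kruijer and van der Vaart (2008) to coarsen the mixture and Rousseau (2010) to use a richer family of beta kernels. Second, periodograms of data with few moments are heavy-tailed. Such errors can slow down even least squares regression (Han and Wellner, 2019; Kuchibhotla and Patra, 2022).

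We show that the BDP-DW posterior is nevertheless adaptive and nearly minimax for suitable degree distributions within the class of Tang et al. (2023). We also quantify exactly what is lost through light-tailed degree distributions and through heavy-tailed innovations. Two observations drive the proofs. The Dirichlet process rarely produces a Lipschitz function of high degree, and this implicit penalty outweighs any gain from overfitting. Moreover, the heavy-tailed part of the moving periodogram is essentially a function of time alone. It therefore creates only a univariate estimation problem, which can absorb heavier noise than the bivariate one.

Section 2 recalls the likelihood and states the assumptions on the process. Section 3 contains the prior mass bounds, the contraction rates and the matching lower bounds. Section 4 discusses what remains open. All proofs are collected in Section S.

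## 2 Dynamic Whittle likelihood

We observe $X_{1-m},\dots,X_{T+m}$. Let $\lambda_j=2j/(2m+1)$ and $\mathrm{mod}(t)=1+((t-1)\bmod m)$, and put $x_t=(\min\{t/T,1\},\lambda_{\mathrm{mod}(t)})$. For a thinning factor $i\in\{1,2,3\}$ let
$$B=\lceil T/(im)\rceil,\qquad t_{l,j}=i(l-1)m+j,\quad 1\leqslant l\leqslant B,\ 1\leqslant j\leqslant m .$$
Let $\mathcal T$ be any subset of $\{t_{l,j}\}\cap[1,T]$ that contains all $t_{l,j}$ with $l<B$.

**Definition 1** (Häfner and Kirch, 2017; Tang et al., 2023)**.** The *moving periodogram ordinates* and the *dynamic Whittle likelihood* are
$$\mathrm{MI}_t=\frac1{2\pi(2m+1)}\Big|\sum_{|s-t|\leqslant m}X_se^{-\mathrm i\pi s\lambda_{\mathrm{mod}(t)}}\Big|^2,\qquad L_{DW}(f)=\prod_{t\in\mathcal T}\frac1{f(x_t)}\exp\Big(-\frac{\mathrm{MI}_t}{f(x_t)}\Big).$$

This covers the full and the thinned likelihoods of Tang et al. (2023), with or without an incomplete last block.

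**Assumption $\mathcal A$.1.** *As $T\to\infty$, $b_T:=1/m+m/T\to0$.*

**Assumption $\mathcal A$.2.** *We have $X_t=\sum_{j\in\mathbb Z}a_t(j)\varepsilon_{t-j}$ with real coefficients that may depend on $T$. Put $A_t(\lambda)=\sum_ja_t(j)e^{-\mathrm i\pi\lambda j}$ and $\alpha(j)=\max_t|a_t(j)|$. For a constant $K$:*

*(a) $\sum_j\alpha(j)\leqslant K$, and $\sup_\lambda|A_{t+1}(\lambda)-A_t(\lambda)|\leqslant K/T$ for consecutive observation times.*

*(b) $\big||A_t(\lambda)|^2/(2\pi)-f_0(t/T,\lambda)\big|\leqslant K/T$ for $1\leqslant t\leqslant T$ and $\lambda\in[0,1]$.*

*(c) The $\varepsilon_t$ are i.i.d. with mean $0$, variance $1$ and $\mathrm E|\varepsilon_1|^p\leqslant K$, where $2\leqslant p\leqslant4$.*

With $p=4$, these conditions follow from Assumption $\mathcal A$.1 and Definition S.1 of Tang et al. (2023), the latter being applied to all observation times.

## 3 Asymptotics of the BDP-DW posterior

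### 3.1 Bivariate Bernstein-Dirichlet process prior

As in Tang et al. (2023), the parameter space is
$$\Theta=\{f\in C^1([0,1]^2):\ \delta\leqslant f\leqslant M_0,\ \|\partial_1f\|_\infty\leqslant M_1,\ \|\partial_2f\|_\infty\leqslant M_2\},\qquad\delta>0 .$$
The Hölder norm of order $s$ on $[0,1]$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last of them.

**Assumption $\mathcal A$.3.** *The function $f_0$ belongs to $\Theta$, with all inequalities strict. For some $s_1,s_2\geqslant1$, the sections $f_0(\cdot,\lambda)$ and $f_0(u,\cdot)$ have Hölder norms of orders $s_1$ and $s_2$, respectively, bounded by $K$.*

We write $\bar s=2/(s_1^{-1}+s_2^{-1})$ and $s_*=\min\{s_1,s_2\}$. The conditions of Tang et al. (2023) include three time derivatives of the filter, so they imply Assumption $\mathcal A$.3 with $(s_1,s_2)=(3,1)$.

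Let $\beta_{k,j}$ be the $\mathrm{Beta}(j,k-j+1)$ density. For pairs $k=(k_1,k_2)$ and $j=(j_1,j_2)$ with $1\leqslant j_\nu\leqslant k_\nu$, put
$$\beta_{k,j}(u,\lambda)=\beta_{k_1,j_1}(u)\beta_{k_2,j_2}(\lambda),\qquad C_{k,j}=\Big(\frac{j_1-1}{k_1},\frac{j_1}{k_1}\Big]\times\Big(\frac{j_2-1}{k_2},\frac{j_2}{k_2}\Big].$$

**Assumption $\mathcal A$.4** (The prior $\Pi$)**.** *We have $f=\tau\sum_jG(C_{k,j})\beta_{k,j}$, where $\tau,G,k_1,k_2$ are independent and:*

*(a) $G$ is a Dirichlet process with weight $M>0$, whose base measure has a continuous positive density on $[0,1]^2$.*

*(b) $\tau$ has a continuous positive density on $(0,\infty)$.*

*(c) For some $\gamma\geqslant0$, the mass functions $\rho_\nu$ of $k_\nu$ satisfy $-\ln\rho_\nu(k)\leqslant Kk^\gamma\ln(ek)$.*

This is the prior of Tang et al. (2023), with their condition of full support read as strict positivity. Their theory assumes $\gamma=2$, which includes all smaller values. The degree distribution $\rho_\nu(k)\propto\exp(-0.01k\ln k)$ of their numerical work has $\gamma=1$.

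The effective dimension of a mixture and the associated penalty are
$$d_k=N(k_1)N(k_2),\qquad J_k=d_k\ln d_k,\qquad\text{where }N(n)=\sqrt{n\ln(en)}.$$

**Theorem 3.1.** *Under Assumptions $\mathcal A$.3 and $\mathcal A$.4(a),(b), there are constants $C,c_1>0$ with the following properties.*

*(a) For every small $r>0$ there is a pair $k=k(r)$ with $k_\nu\asymp r^{-2/s_\nu}/\ln(1/r)$ such that*
$$\Pi\big(f\in\Theta,\ \|f-f_0\|_\infty\leqslant Cr\mid k\big)\geqslant\exp\big(-Cr^{-2/\bar s}\ln(1/r)\big).$$

*(b) For every $k$, $\ \Pi(f\in\Theta\mid k)\leqslant C\exp(-c_1J_k)$.*

Since $J_{k(r)}\asymp r^{-2/\bar s}\ln(1/r)$, the two exponents have the same order at $k=k(r)$.

### 3.2 Posterior consistency and contraction rates

The BDP-DW posterior is
$$\Pi_T(A)=\frac{\int_{A\cap\Theta}L_{DW}(f)\,\Pi(\mathrm df)}{\int_\Theta L_{DW}(f)\,\Pi(\mathrm df)}.$$
Its rate has three components. The first is the window term $b_T$. The second comes from the prior:
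$$r_T=\max\Big\{\Big(\frac{\ln T}T\Big)^{\frac{\bar s}{2\bar s+2}},\ \big(T(\ln T)^{\gamma-1}\big)^{-\frac{s_*}{2s_*+2\gamma}}\Big\}.\tag{3.1}$$
The first entry in (3.1) dominates if $\gamma\leqslant1/2$, and also if $\gamma\leqslant1$ and $s_1=s_2$. The third component comes from the tails of the innovations:
$$\eta_T=\begin{cases}T^{-3(p-2)/(4p)},&2<p\leqslant3,\\ T^{-(p-2)/(2p-2)},&3\leqslant p<4,\\ 0,&p=4.\end{cases}$$

**Theorem 3.2** (Consistency and contraction rates)**.** *Let Assumptions $\mathcal A$.1–$\mathcal A$.4 hold and let $M_T\to\infty$. The following limits hold in probability.*

*(a) For $p=2$ and every $r>0$, $\ \Pi_T(\|f-f_0\|_\infty>r)\to0$. Here $\mathcal A$.4(c) may be replaced by $\rho_\nu>0$.*

*(b) For $p>2$ and $\psi_T=r_T+\eta_T+b_T$,*
$$\Pi_T\big(\|f-f_0\|_2>M_T\psi_T\big)\to0 .$$

*(c) For $p>2$,*
$$\Pi_T\big(\|f-f_0\|_\infty>M_T\min\{\psi_T^{1/2},\,T\psi_T^{3-1/s_*}\}\big)\to0 .$$

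The proofs allow $f_0$ and the innovation law to change with $T$. It is enough that $K$ is fixed, that $f_0$ stays in a $C^1$-compact subset of the interior of $\Theta$, and that the innovation law is fixed when $p\in\{2,4\}$. We call such a sequence of processes *admissible*.

*Remark.* Suppose that the process satisfies only the conditions of Tang et al. (2023), and take their recommended $m\asymp T^{1/3}$. Their rate $T^{-1/12}$ is then replaced as follows.

| Degree distribution | $L_2$ rate | Sup-norm rate |
|---|---|---|
| $\gamma=2$ (their general assumption) | $(T\ln T)^{-1/6}$ | $(T\ln T)^{-1/12}$ |
| $\gamma=1$ (their numerical choice) | $T^{-1/4}$ | $T^{-1/8}$ |
| $\gamma\leqslant1/2$ | $(\ln T/T)^{3/10}$ | $(\ln T/T)^{3/20}$ |

The choice $m\asymp\sqrt T$ makes $b_T$ negligible at every smoothness level. Theorem 3.2 also allows the Student $t_3$ and Pareto innovations of their simulation study, which have no fourth moment.

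### 3.3 Lower bounds

**Theorem 3.3.** *Let $m\asymp\sqrt T$, fix $s_1,s_2\geqslant1$, and let Assumption $\mathcal A$.4 hold.*

*(a) Let $z_T=o(T^{-\bar s/(2\bar s+2)})$. For any estimators $\hat f_T$ there is an admissible Gaussian sequence along which $\mathrm P(\|\hat f_T-f_0\|_2>z_T)\to1$.*

*(b) Suppose that $\gamma\leqslant1/2$, or that $\sum_{n\geqslant k}\rho_\nu(n)\leqslant\exp(-ck^\gamma\ln k)$ for some $c>0$, all large $k$ and $\nu=1,2$. If $z_T=o(r_T)$, there is an admissible Gaussian sequence along which $\Pi_T(\|f-f_0\|_2>z_T)\to1$ in probability.*

*(c) Suppose that $2<p<4$ and $\gamma\leqslant1/2$, or that $2<p<3$ and $\gamma\leqslant1$. If $z_T=o(\eta_T)$, there is an admissible sequence of white noise processes along which $\liminf_T\mathrm E\,\Pi_T(\|f-f_0\|_2>z_T)>0$.*

Combining Theorems 3.2 and 3.3 and comparing exponents gives the following statement.

**Corollary 3.4.** *Let $m\asymp\sqrt T$, $\gamma\leqslant1/2$ and $2<p\leqslant4$. The exact worst-case $L_2$ contraction rate of the BDP-DW posterior over admissible sequences is*
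$$(\ln T/T)^{\bar s/(2\bar s+2)}+\eta_T .$$
*It is within a logarithmic factor of the minimax lower bound $T^{-\bar s/(2\bar s+2)}$ if and only if $p\geqslant\min\{4,2+\bar s\}$.*

Thus three moments are necessary and sufficient when $s_1=s_2=1$. The threshold is $7/2$ when $(s_1,s_2)=(3,1)$.

## 4 Discussion and outlook

The results suggest two simple choices. The window should be of order $\sqrt T$, and the degree distribution should have a heavy tail. By Theorem 3.1(b), the prior restricted to $\Theta$ already penalizes high degrees enough. A light tail adds a second penalty, which by Theorem 3.3(b) can cost a power of $T$ when the smoothness differs between time and frequency.

Several questions remain open. Like Tang et al. (2023), we restrict the prior to $\Theta$, and the proofs use this restriction. We do not claim that the sup-norm rates or the window term are sharp. The lower bounds concern Hölder classes, which are larger than the class defined by their conditions on the filter. Finally, Theorem 3.3(c) is a limitation of this particular posterior, and a robustified likelihood might avoid it.

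## S Proofs

The constants $c,C>0$ may change from line to line, and $T$ is large. A function $g$ on $[0,1]^2$ is identified with the vector $(g(x_t))_{t\in\mathcal T}$ where appropriate. We put $\langle g,h\rangle_T=T^{-1}\sum_{t\in\mathcal T}g_th_t$, with norm $\|\cdot\|_T$ and orthogonal projections $P_V$. Let $\mathcal G$ be a fixed ball of bounded Lipschitz functions that contains $1/f-1/f'$ for all $f,f'\in\Theta$.

Define sequences
$$e_t(s)=\frac{\mathrm I\{|s-t|\leqslant m\}}{\sqrt{2m+1}}e^{-\mathrm i\pi s\lambda_{\mathrm{mod}(t)}},\qquad v_t(n)=\frac1{\sqrt{2\pi}}\sum_se_t(s)a_s(s-n).$$
Then $v_t$ is absolutely summable and $\mathrm{MI}_t=|\sum_nv_t(n)\varepsilon_n|^2$. With $\xi_n=\varepsilon_n^2-1$, the classical splitting of a quadratic form gives $\mathrm{MI}_t=f_0(x_t)+R_t+D_t+W_t$, where
$$R_t=\mathrm E\,\mathrm{MI}_t-f_0(x_t),\qquad D_t=\sum_n|v_t(n)|^2\xi_n,\qquad W_t=\sum_{n\neq n'}v_t(n)\overline{v_t(n')}\varepsilon_n\varepsilon_{n'} .$$
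With $g_f=1/f-1/f_0$, the log-likelihood ratio is
$$H_T(f):=\ln\frac{L_{DW}(f)}{L_{DW}(f_0)}=-\sum_{t\in\mathcal T}\Big(\frac{f_0}f-1-\ln\frac{f_0}f\Big)(x_t)-T\langle g_f,R+D+W\rangle_T.\tag{S.1}$$
Section S.1 treats the deterministic terms and Section S.2 the stochastic ones.

### S.1 Auxiliary deterministic results

**Proposition S.1.** *For $g$ in a fixed ball of bounded Lipschitz functions,*
$$\|g\|_T^2\leqslant\frac1T\sum_{l,j}g(x_{t_{l,j}})^2\leqslant C(\|g\|_2+b_T)^2,\qquad\|g\|_2\leqslant C(\|g\|_T+b_T),\qquad\|g\|_\infty^2\leqslant C\|g\|_2 .$$

*Proof.* The rectangle $[\frac{l-1}B,\frac lB]\times[\frac{j-1}m,\frac jm]$ has area of order $1/T$ and lies within distance $Cb_T$ of $x_{t_{l,j}}$. For $l=B$ it also lies within $Cb_T$ of $x_{t_{B-1,j}}$. Comparing $g$ with step functions gives the first two statements. For the last, note that $|g|\geqslant\|g\|_\infty/2$ on a quarter disc of radius $c\|g\|_\infty$. □

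Part (b) of the next proposition is an operator form of the covariance decay found by Häfner and Kirch (2017). The summation by parts used for (c) follows Dahlhaus (1997). Unlabelled norms of sequences are $\ell_2$-norms, and HS denotes the Hilbert-Schmidt norm.

**Proposition S.2.**

*(a) $\|v_t\|\leqslant C$ and $|v_t(n)|^2\leqslant Cm^{-1}\sum_{|s-t|\leqslant m}\alpha(s-n)$.*

*(b) For complex $(c_t)_{t\in\mathcal T}$,*
$$\Big\|\sum_tc_tv_tv_t^*\Big\|_{\rm HS}^2\leqslant C\sum_t|c_t|^2,\qquad\Big\|\sum_tc_tv_t\Big\|^2\leqslant C\ln T\sum_t|c_t|^2 .$$

*(c) $\|R\|_T\leqslant Cb_T$.*

*Proof.* The matrix $(a_s(s-n))_{s,n}$ has absolute row and column sums at most $K$, and hence operator norm at most $K$. Together with the Cauchy-Schwarz inequality, this gives (a). It also shows that (b) need only be proved with $e_t$ in place of $v_t$.

We have $e_t^*e_{t'}=0$ unless $|t-t'|\leqslant2m$. If $j=\mathrm{mod}(t)$ and $j'=\mathrm{mod}(t')$ differ, summing a geometric series gives
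$$|e_t^*e_{t'}|\leqslant\Big((2m+1)\Big|\sin\frac{\pi(j-j')}{2m+1}\Big|\Big)^{-1}\leqslant\frac1{2|j-j'|}.$$
For fixed $t$, each $j'$ occurs at most five times among the relevant $t'$. The Gram matrices $(|e_t^*e_{t'}|^2)$ and $(e_t^*e_{t'})$ therefore have absolute row sums at most $C$ and $C\ln T$. This proves (b).

For (c), Parseval's identity gives
$$\mathrm E\,\mathrm{MI}_t=\frac1{4\pi}\int_{-1}^1\Big|\sum_se_t(s)e^{\mathrm i\pi\omega s}A_s(\omega)\Big|^2\mathrm d\omega .$$
Over the window, $A_s-A_t$ has supremum and total variation at most $Cm/T$. By summation by parts, replacing $A_s$ by $A_t$ changes the inner sum by at most
$$C\,\frac mT\,m^{-1/2}\min\big\{m,\ \mathrm{dist}(\omega-\lambda_{\mathrm{mod}(t)},2\mathbb Z)^{-1}\big\},$$
which has $L_2$-norm at most $Cm/T$. Hence $\mathrm E\,\mathrm{MI}_t=\bar f(x_t)+O(m/T)$, where $\bar f(u,\cdot)$ is the Fejér mean of the even 2-periodic extension of $f_0(u,\cdot)$. This mean multiplies the $n$-th Fourier coefficient by $(1-|n|/(2m+1))_+$. Therefore $\|\bar f-f_0\|_2\leqslant C\|\partial_2f_0\|_2/m$. As an average of translates, $\bar f$ is uniformly Lipschitz, and Proposition S.1 completes the proof. □

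The first sum in (S.1) lies between constant multiples of $T\|f-f_0\|_T^2$. Propositions S.1 and S.2(c) therefore give, for all $f\in\Theta$,
$$-CT\|f-f_0\|_2^2-CTb_T^2\leqslant H_T(f)+T\langle g_f,D+W\rangle_T\leqslant-cT\|f-f_0\|_2^2+CTb_T^2.\tag{S.2}$$

We now turn to Bernstein polynomials. Let $\langle\cdot,\cdot\rangle$ be the $L_2$ inner product, and let $L_n$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|L_n\|_\infty=\sqrt{2n+1}$ and $\mathcal LL_n=n(n+1)L_n$, where $\mathcal Lh=-(x(1-x)h')'$.

The Bernstein-Durrmeyer operator is $\mathcal M_kh=k^{-1}\sum_{j=1}^k\langle h,\beta_{k,j}\rangle\beta_{k,j}$. Derriennic (1981) showed that
$$\mathcal M_kL_n=\mu_{k,n}L_n,\qquad\mu_{k,n}=\prod_{l=1}^n\frac{k-l}{k+l}.$$
Taking logarithms gives
$$\mu_{k,n}\leqslant e^{-n^2/k}\ \text{ for all }n,\qquad\mu_{k,n}\geqslant e^{-3n^2/k}\ \text{ for }n\leqslant k/2.\tag{S.3}$$
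For a pair $k$, the symbol $\mathcal M_k$ denotes the tensor product. It is invertible on polynomials of degrees less than $(k_1,k_2)$.

**Proposition S.3.**

*(a) Let $f=\sum_jw_j\beta_{k,j}$ with real weights, and let $f^{[n]}$ be the part of its Legendre expansion of degrees less than $(n_1,n_2)$. Then*
$$\|f-f^{[n]}\|_\infty\leqslant2(k_1k_2)^2\max_\nu e^{-n_\nu^2/(2k_\nu)}\sum_j|w_j| .$$

*(b) If $h$ is a polynomial of degrees at most $(n_1,n_2)$ and $n_\nu\leqslant k_\nu/2$, then*
$$\|\mathcal M_k^{-1}h-h\|_\infty\leqslant\big(e^{4n_1^2/k_1+4n_2^2/k_2}-1\big)\|h\|_\infty .$$

*Proof.* In one variable, $\langle\beta_{k,j},L_n\rangle^2\leqslant k\langle L_n,\mathcal M_kL_n\rangle=k\mu_{k,n}$. The expansion of $f$ has at most $k_1k_2$ terms, and its basis functions are bounded by $2\sqrt{k_1k_2}$. Thus (a) follows from (S.3).

For (b) it suffices to treat one variable. With $y=2x-1=\cos\theta$ we have $\mathcal Lh=-\partial_\theta^2h+y\,\partial_yh$. By the inequalities of Bernstein and Markov, $\mathcal L$ has sup-norm operator norm at most $2n^2$ on polynomials of degree at most $n$.

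Next, $\mu_{l,n}/\mu_{l+1,n}=1-n(n+1)/(l(l+1))$ and $\mu_{l,n}\to1$ as $l\to\infty$. On this space of polynomials we therefore have
$$\mathcal M_k^{-1}=\prod_{l\geqslant k}\Big(\mathrm{Id}-\frac{\mathcal L}{l(l+1)}\Big)^{-1};$$
compare Berens and Xu (1991). By the Neumann series, the $l$-th factor is within $4n^2/(l(l+1))$ of the identity. These bounds sum to $4n^2/k$, which gives the claim. □

### S.2 Concentration inequalities and likelihood bounds

**Proposition S.4** (Off-diagonal part)**.**

*(a) $\mathrm E\|W\|_T^2\leqslant C$ and $\mathrm E\sup_{g\in\mathcal G}|\langle g,W\rangle_T|\leqslant CT^{-1/2}\ln T$.*

*(b) Let $p>2$, and let $\mathcal V$ be a deterministic family of $O(\ln^2T)$ subspaces of $\mathbb R^{\mathcal T}$. With probability tending to one,*
$$T\|P_VW\|_T^2\leqslant C\big(\dim V+(\ln T)^C\big)\quad\text{for all }V\in\mathcal V .$$

*Proof.* For real $c=(c_t)$, put $Q_c=\mathrm{Re}\sum_tc_tv_tv_t^*$, and let $Q_c^\circ$ be this matrix with its diagonal removed. Then $\sum_tc_tW_t=\varepsilon^\top Q_c^\circ\varepsilon$ has second moment at most $2\|Q_c\|_{\rm HS}^2\leqslant C\sum_tc_t^2$. Summing over an orthonormal basis yields
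$$\mathrm E\,T\|P_VW\|_T^2\leqslant C\dim V.\tag{S.4}$$
In particular, $\mathrm E\|W\|_T^2\leqslant C$.

Approximate $g\in\mathcal G$ by its averages over dyadic squares. The increment at level $\ell$ is bounded by $C2^{-\ell}$ and lies in a fixed space of dimension at most $4^\ell$. By (S.4), it contributes at most $CT^{-1/2}$ to the expected supremum. At the first level with $2^\ell\geqslant\sqrt T$, the remainder contributes at most $CT^{-1/2}\|W\|_T$. This proves (a).

For (b), put $\Lambda=(\ln T)^{3/(p-2)}$. Let $\varepsilon'_n$ be the centered version of $\varepsilon_n\mathrm I\{|\varepsilon_n|\leqslant\Lambda\}$, and let $W'$ be formed from $\varepsilon'$. The variables $\varepsilon_n\varepsilon_{n'}-\varepsilon'_n\varepsilon'_{n'}$, $n<n'$, are orthogonal, with second moments at most $C\Lambda^{2-p}=C/\ln^3T$. Hence (S.4) holds for $W-W'$ with this additional factor. By a union bound, $T\|P_V(W-W')\|_T^2\leqslant\dim V$ for all $V\in\mathcal V$ with probability tending to one.

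It remains to bound
$$F=\sqrt T\|P_VW'\|_T=\max\Big\{\varepsilon'^\top Q_c^\circ\varepsilon':\ c\in V,\ \sum_tc_t^2\leqslant1\Big\}.$$
As in (S.4), $\mathrm EF\leqslant C\sqrt{\dim V}$. Let $c$ be a maximizer. Resampling $\varepsilon'_n$ decreases $F$ by at most $8\Lambda|(Q_c^\circ\varepsilon')_n|$. The Efron-Stein inequality bounds a variance by the sum of the expected squared decreases (Boucheron et al., 2013, Theorem 3.1), and it extends to countably many variables by martingale convergence. With Proposition S.2(b), it gives
$$\mathrm{Var}\,F\leqslant C\Lambda^2\,\mathrm E\sup_c\|Q_c^\circ\varepsilon'\|^2\leqslant C\Lambda^2\Big(\ln T\ \mathrm E\max_t|v_t^*\varepsilon'|^2+\Lambda^2\Big)\leqslant C\Lambda^4\ln^2T .$$
The last step uses Hoeffding's inequality and $\|v_t\|\leqslant C$. Thus $\mathrm P(F>\mathrm EF+\Lambda^2\ln^3T)\leqslant C/\ln^4T$, and a second union bound proves (b). □

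The next proposition shows that $D$ behaves like noise in a regression on time alone.

**Proposition S.5** (Diagonal part)**.**

*(a) If $2<p<4$ and $b_T\leqslant y\leqslant1$, then*
$$\mathrm E\sup_{g\in\mathcal G}\frac{|\langle g,D\rangle_T|}{1+\|g\|_2/y}\leqslant CT^{2/p-1}y^{\min\{2/3,\,2/p\}} .$$

*(b) If $p=2$, then $\sup_{g\in\mathcal G}|\langle g,D\rangle_T|=o_{\rm P}(1)$.*

*(c) Let $p=4$, and let $\mathcal U$ be a deterministic family of $O(\ln T)$ spaces $U=\bigoplus_{j=1}^mU_j$. Suppose that $U_j$ is supported on $\{t\in\mathcal T:\mathrm{mod}(t)=j\}$ and has dimension at most $d_U$. Then $\|D\|_T=O_{\rm P}(1)$ and*
$$\max_{U\in\mathcal U}\,T\|P_UD\|_T^2/d_U=o_{\rm P}(\ln T).$$

*Proof.* (a) Equip $\mathbb R^m$ with the inner product $(a,b)=m^{-1}\sum_ja_jb_j$ and the corresponding norm $|\cdot|$. Set $D_t=0$ for $t\notin\mathcal T$, and define
$$\mathbf g_l=(g(x_{t_{l,j}}))_{j\leqslant m},\qquad Z_l=(mD_{t_{l,j}})_{j\leqslant m},\qquad Z_I=\sum_{l\in I}Z_l .$$
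Then $T\langle g,D\rangle_T=\sum_l(\mathbf g_l,Z_l)$.

By Proposition S.2(a), $Z_l=\sum_n\xi_nz_{l,n}$ with $|z_{l,n}|\leqslant C\sum_{s\in S_l}\alpha(s-n)$. Here $S_l$ is the union of the windows of block $l$. It has $3m$ elements, and each $s$ belongs to at most three of these sets. Hence $\sum_l|z_{l,n}|\leqslant C$ and $\sum_{l,n}|z_{l,n}|\leqslant CT$.

For independent centered vectors in a Hilbert space and $1\leqslant q\leqslant2$, symmetrization gives $\mathrm E|\sum Y_n|^q\leqslant2^q\sum\mathrm E|Y_n|^q$. Consequently, every partition $\mathcal I$ of $\{1,\dots,B\}$ satisfies
$$\mathrm E\sum_{I\in\mathcal I}|Z_I|^q\leqslant CT\,\mathrm E|\xi_1|^q.\tag{S.5}$$
This holds for any centered i.i.d. sequence in place of $(\xi_n)$.

For $0\leqslant\ell\leqslant\lceil\log_2B\rceil$, let $\mathcal I_\ell$ group the indices $l$ according to the half-open dyadic interval of length $2^{-\ell}$ that contains $l/B$. The finest partition consists of singletons, and each class in $\mathcal I_\ell$ has at least $2^{-\ell}B/2$ elements. Let $\Delta_I$ be the mean of $\mathbf g_l$ over $I$ minus its mean over the parent class, with nothing subtracted at level $0$. Then
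$$T\langle g,D\rangle_T=\sum_\ell\sum_{I\in\mathcal I_\ell}(\Delta_I,Z_I).\tag{S.6}$$
Divide $g$ by $1+\|g\|_2/y$. The Lipschitz property, the orthogonality of the levels and Proposition S.1 then give
$$|\Delta_I|\leqslant C2^{-\ell}\quad(I\in\mathcal I_\ell),\qquad\sum_\ell2^{-\ell}\sum_{I\in\mathcal I_\ell}|\Delta_I|^2\leqslant Cy^2.\tag{S.7}$$

Suppose first that $p\neq3$. Put $q=p/2$ and $q'=q/(q-1)>2$. By (S.7),
$$\Big(\sum_{I\in\mathcal I_\ell}|\Delta_I|^{q'}\Big)^{1/q'}\leqslant C\min\big\{2^{\ell/2}y,\ \ 2^{-\ell}(2^{3\ell}y^2)^{1/q'},\ \ 2^{-\ell/q}\big\}.$$
Use the first bound for $2^\ell\leqslant y^{-2/3}$, the third for $2^\ell>y^{-1}$, and the second in between. Since $q'\neq3$, all three sums are geometric with ratio different from one. Their total is at most $C(y^{2/3}+y^{1/q})$. Hölder's inequality in (S.6), followed by (S.5), proves the claim.

Now let $p=3$. At level $\ell$, write $\xi_n=\xi'_n+\xi''_n$, where $\xi'_n$ is the centered version of $\xi_n\mathrm I\{|\xi_n|\leqslant\Lambda4^{-\ell}\}$. Split $Z_I$ accordingly. By (S.7), the sum (S.6) is bounded in absolute value by
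$$Cy\Big(\sum_\ell2^\ell\sum_{I\in\mathcal I_\ell}|Z'_I|^2\Big)^{1/2}+C\sum_\ell2^{-\ell}\sum_{I\in\mathcal I_\ell}|Z''_I| .$$
For $x\geqslant0$ we have
$$\sum_\ell2^\ell x^2\,\mathrm I\{x\leqslant\Lambda4^{-\ell}\}\leqslant2\Lambda^{1/2}x^{3/2},\qquad\sum_\ell2^{-\ell}x\,\mathrm I\{x>\Lambda4^{-\ell}\}\leqslant2\Lambda^{-1/2}x^{3/2}.$$
Applying (S.5) with exponents $2$ and $1$ bounds the expectation by $C(yT^{1/2}\Lambda^{1/4}+T\Lambda^{-1/2})$. The choice $\Lambda=(T/y^2)^{2/3}$ gives $CT^{2/3}y^{2/3}$, as required.

(b) Split $\xi_n$ into a bounded centered part and a remainder $\xi''_n$ of arbitrarily small $L_1$-norm. The proof of (a), with $p=3$ and $y=1$, applies to the bounded part. The remainder contributes at most $C\,\mathrm E|\xi''_1|$ to the expected supremum.

(c) Since $\|v_t\|\leqslant C$, we have $\mathrm ED_t^2\leqslant C$. Restrict the matrix $(|v_t(n)|^2)_{t,n}$ to the rows with $\mathrm{mod}(t)=j$. By Proposition S.2(a), its row sums are at most $C$ and its column sums are at most $C/m$. Its squared operator norm is therefore at most $C/m$.

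It follows that $P_UD=\sum_n\xi_ny_n$ with deterministic vectors satisfying $\sum_nT\|y_n\|_T^2\leqslant Cd_U$. Split $\xi_n=\xi'_n+\xi''_n$ by centered truncation at $\Lambda=(\ln T)^{1/8}$. The statistic $T\|P_UD\|_T^2/d_U$ formed from $\xi'$ has second moment at most $C\Lambda^4$. The same statistic formed from $\xi''$ has mean at most $C\,\mathrm E(\xi''_1)^2=o(1)$. The expected maximum is thus at most $C\Lambda^2|\mathcal U|^{1/2}+o(1)|\mathcal U|=o(\ln T)$. □

For $2<p<4$, the number $\eta_T$ solves $T^{2/p-1}y^{\min\{2/3,2/p\}}=y^2$. Taking $y=\eta_T+b_T$ in part (a) gives, for every fixed $\theta>0$ and uniformly over $f\in\Theta$,
$$T|\langle g_f,D\rangle_T|\leqslant\theta T\|f-f_0\|_2^2+O_{\rm P}\big(T(\eta_T+b_T)^2\big).\tag{S.8}$$

Let $\Theta_k$ be the set of nonnegative combinations of the $\beta_{k,j}$ that lie in $\Theta$. Put $H_T^\circ(f)=H_T(f)+T\langle g_f,D\rangle_T$ if $p<4$, and $H_T^\circ=H_T$ if $p=4$.

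**Proposition S.6.** *Let $p>2$ and $\zeta>0$. With probability tending to one, for all $k$ and all $f\in\Theta_k$,*
$$-CT\|f-f_0\|_2^2-E_T(k)\leqslant H_T^\circ(f)\leqslant-cT\|f-f_0\|_2^2+E_T(k).$$
*Here $E_T(k)=O_{\rm P}(Tb_T^2+T^\zeta)+o_{\rm P}(1)J_k$, and the random terms do not depend on $k$ or $f$.*

*Proof.* Let $Y=W$ if $p<4$, and $Y=W+D$ if $p=4$. By (S.2), it suffices to show for a small fixed $\theta$ that
$$T|\langle g_f,Y\rangle_T|\leqslant2\theta T\|f-f_0\|_2^2+E_T(k).\tag{S.9}$$
By Proposition S.4(a), and by (S.8) with exponent $3$ when $p=4$, the left side is at most
$$\theta T\|f-f_0\|_2^2+O_{\rm P}(Tb_T^2+\sqrt T\ln T).$$
This proves (S.9) when $d_k>T^{2/3}$. It also does so when $\|f-f_0\|_\infty>T^{-1/9}$, because then $T\|f-f_0\|_2^2\geqslant cT^{5/9}$ by Proposition S.1.

Suppose now that $d_k\leqslant T^{2/3}$, so that $k_1k_2\leqslant T^{4/3}$. Let $n_\nu$ be the smallest power of two with $n_\nu\geqslant3\sqrt{k_\nu\ln T}$. The weights of $f$ sum to $\int f\leqslant M_0$, so Proposition S.3(a) gives
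$$\|f-f^{[n]}\|_\infty\leqslant C/T.\tag{S.10}$$
If also $\|f-f_0\|_\infty\leqslant T^{-1/9}$, then, uniformly on the square,
$$\frac1f=\frac1{f_0}\sum_{l=0}^8\Big(1-\frac{f^{[n]}}{f_0}\Big)^l+O(1/T).$$
Hence $g_f$ is within $C/T$ of the space $V(n_1,n_2)$ spanned by the functions $Q/f_0^{l+1}$, where $0\leqslant l\leqslant8$ and $Q$ is a polynomial of degrees at most $(8n_1,8n_2)$. There are $O(\ln^2T)$ such spaces, and $\dim V(n_1,n_2)\leqslant Cn_1n_2$.

If the coefficients of the powers of $u$ are allowed to depend arbitrarily on the frequency, we obtain a larger space $U(n_1)$. It has the form required in Proposition S.5(c), with $d_U\leqslant Cn_1$, and there are $O(\ln T)$ of these spaces. With $V=V(n_1,n_2)$,
$$|\langle g_f,Y\rangle_T|\leqslant(\|g_f\|_T+C/T)\|P_VY\|_T+CT^{-1}\|Y\|_T .$$
Propositions S.1, S.4(b) and S.5(c) now yield
$$T|\langle g_f,Y\rangle_T|\leqslant\theta T\|f-f_0\|_2^2+O_{\rm P}(Tb_T^2+T^\zeta)+Cn_1n_2+o_{\rm P}(1)\,n_1\ln T .$$

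If $\max_\nu k_\nu\leqslant T^{\zeta/2}$, both $n_1n_2$ and $n_1\ln T$ are $O(T^\zeta)$. Otherwise $J_k\geqslant c\sqrt{k_1k_2}(\ln T)^{3/2}$. In either case,
$$n_1n_2\leqslant CT^\zeta+CJ_k/\sqrt{\ln T},\qquad n_1\ln T\leqslant CT^\zeta+CJ_k.\tag{S.11}$$
This proves (S.9). □

### S.3 Proof of the prior mass bounds in Theorem 3.1

Part (a) uses two known ideas. One is to correct the mixing weights in order to exploit higher smoothness (Lorentz, 1963; Rousseau, 2010). The other is to reduce the number of components by matching moments (Ghosal and van der Vaart, 2001).

Both parts use the representation of Sethuraman (1994). The Dirichlet process has i.i.d. atoms from the base measure, with masses $V_l\prod_{l'<l}(1-V_{l'})$, where the $V_l$ are i.i.d. $\mathrm{Beta}(1,M)$ and independent of the atoms.

*Proof of Theorem 3.1(a).* **Polynomial approximation.** There are polynomials $P_\ell$, $\ell\geqslant0$, such that
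$$\deg_\nu P_\ell\leqslant C2^{\ell/s_\nu},\qquad\|P_\ell-f_0\|_\infty\leqslant C2^{-\ell},\qquad P_\ell\to f_0\ \text{in }C^1.\tag{S.12}$$
To construct them, extend functions from $[0,1]$ to $[-1,2]$ by higher-order reflection and a smooth cut-off. This linear extension is bounded on $C^0$, on $C^1$ and on the two Hölder spaces. Substitute $x=\frac12+\frac32\cos\theta$ and take the de la Vallée Poussin mean of order $n$.

The resulting operators $\mathcal S_n$ map into polynomials of degree less than $2n$ and are uniformly bounded on $C[0,1]$. By Jackson's theorem, their error on a Hölder ball of order $s_\nu$ is $O(n^{-s_\nu})$. They also converge strongly to the identity on $C^1[0,1]$, because the mean commutes with $\partial_\theta$ and $|\sin\theta|$ is bounded below for $x\in[0,1]$.

Apply $\mathcal S_n$ with $n=\lceil2^{\ell/s_\nu}\rceil$ in variable $\nu$. Strong convergence is uniform on compact sets, in particular on the sets of sections of $f_0$ and of its derivatives. This gives (S.12), uniformly over admissible $f_0$.

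**Positive weights.** Put $L=\lceil\log_2(1/r)\rceil$ and $k_\nu=\lceil Ar^{-2/s_\nu}/L\rceil$, where $A$ is a large constant. Apply Proposition S.3(b) to $P_0$ and to each difference $P_\ell-P_{\ell-1}$. This gives
$$\|\mathcal M_k^{-1}P_L-P_L\|_\infty\leqslant C\sum_{\ell=0}^L2^{-\ell}(e^{y_\ell}-1),\qquad y_\ell=\frac CA\,L\,2^{-2(L-\ell)/\max\{s_1,s_2\}} .$$
For $\ell\leqslant L/2$, the $y_\ell$ tend to zero uniformly as $r\to0$. If $A$ is large enough, then $e^{y_\ell}\leqslant2^{L/4}$ for all $\ell$, so the remaining terms sum to $O(2^{-L/4})$.

Thus $h=\mathcal M_k^{-1}P_L$ is positive for small $r$. Consequently,
$$P_L=\sum_jw_j\beta_{k,j},\qquad w_j=\langle h,\beta_{k,j}\rangle/(k_1k_2)>0 .$$
The total weight $\tau_*=\int P_L$ lies in $[\delta,M_0]$.

**Few components.** Put $x=r(k_1k_2)^{-3}$ and $n_\nu=\lceil A'\sqrt{k_\nu L}\rceil\leqslant Cr^{-1/s_\nu}$. By Carathéodory's theorem for cones, there are weights $w'_j\geqslant0$, of which $S\leqslant n_1n_2$ are nonzero, such that $\sum_jw'_j\beta_{k,j}$ and $P_L$ have the same Legendre coefficients of degrees less than $(n_1,n_2)$. In particular $\sum_jw'_j=\tau_*$. For a large constant $A'$, Proposition S.3(a) shows that the two polynomials differ by at most $x$.

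Suppose that
$$\sum_j|\tau G(C_{k,j})-w'_j|\leqslant Cx.\tag{S.13}$$
Since $\|\beta_{k,j}\|_\infty\leqslant k_1k_2$, we obtain $\|f-P_L\|_\infty\leqslant Cr(k_1k_2)^{-2}$. Markov's inequality for polynomials gives $\|f-P_L\|_{C^1}\leqslant Cr$. By (S.12), $f\in\Theta$ and $\|f-f_0\|_\infty\leqslant Cr$ for small $r$.

**Probability of (S.13).** Let $v_1^*,\dots,v_S^*\in[0,1]$ be the stick-breaking fractions of the nonzero numbers $w'_j/\tau_*$. The event (S.13) occurs if the first $S$ atoms fall in the corresponding cells, $|V_l-v_l^*|\leqslant x/S^2$ for $l\leqslant S$, and $|\tau-\tau_*|\leqslant x$. Indeed, the first $S$ masses then have total error at most $x$, and the remaining mass is at most $x$. These events are independent, and their joint probability is at least
$$cx\Big(\frac c{k_1k_2}\Big(\frac x{S^2}\Big)^{\max\{1,M\}}\Big)^S\geqslant\exp\big(-Cr^{-2/\bar s}\ln(1/r)\big).\qquad\square$$

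*Proof of Theorem 3.1(b).* We show that the weights of a function in $\Theta_k$ cannot be concentrated on few cells. Let $f=\sum_jw_j\beta_{k,j}\in\Theta_k$ have Legendre coefficients $\hat f_n$. Integration by parts gives
$$\sum_n(1+n_1)(1+n_2)\hat f_n^2\leqslant C\int\big(f^2+u(1-u)(\partial_1f)^2+\lambda(1-\lambda)(\partial_2f)^2\big)\leqslant C .$$
In one variable, if $n\leqslant N(k)/3$, then $n\leqslant k/3$, and (S.3) gives $\mu_{k,n}^{-1}\leqslant e^{3n^2/k}\leqslant C(1+n)$. To see the last inequality, note that the exponential is at most $e^3$ when $n\leqslant\sqrt k$, and at most $(ek)^{1/3}\leqslant2n$ otherwise.

Let $\Psi(j)$ be a polynomial in $(j_1,j_2)$ of degrees at most $N(k_\nu)/3$. The $n$-th moment of a univariate $\beta_{k,j}$ is a polynomial in $j$ of exact degree $n$. Hence $\Psi(j)=\langle h,\beta_{k,j}\rangle$ for a polynomial $h$ obeying the same degree bounds. The Cauchy-Schwarz inequality in the Legendre basis yields
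$$\sum_jw_j\Psi(j)=\langle f,h\rangle\leqslant C\langle h,\mathcal M_kh\rangle^{1/2}=C\Big(\frac1{k_1k_2}\sum_j\Psi(j)^2\Big)^{1/2}.\tag{S.14}$$

The function $\kappa_n(z)=\sin^2(n\arcsin z)/(nz)^2$ is a polynomial of degree $2n-2$. On $[-1,1]$ it satisfies $0\leqslant\kappa_n(z)\leqslant\min\{1,(nz)^{-2}\}$, and $\kappa_n(z)\geqslant4/\pi^2$ for $|z|\leqslant1/n$.

Put $n_\nu=1+\lfloor N(k_\nu)/6\rfloor\leqslant k_\nu$, and partition the square into an $n_1\times n_2$ grid. For a set $\mathcal J$ of indices, define
$$\Psi(j)=\sum_y\kappa_{n_1}(j_1/k_1-y_1)\,\kappa_{n_2}(j_2/k_2-y_2).$$
Here $y$ runs over the centers of the grid cells that contain a point $(j'_1/k_1,j'_2/k_2)$ with $j'\in\mathcal J$. Then $0\leqslant\Psi\leqslant C$, we have $\Psi\geqslant c$ on $\mathcal J$, and the average of $\Psi$ over all $j$ is at most $C|\mathcal J|/(n_1n_2)$. By (S.14),
$$\sum_{j\in\mathcal J}w_j\leqslant C\sqrt{|\mathcal J|/d_k}.$$

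Since $\tau=\int f\geqslant\delta$, any $S=\lfloor cd_k\rfloor$ of the cells $C_{k,j}$ have total $G$-mass at most $1/2$, provided $c$ is small. The first $S$ atoms occupy at most $S$ cells. Thus $f\in\Theta$ forces $\prod_{l\leqslant S}(1-V_l)\geqslant1/2$. The variables $-\ln(1-V_l)$ are independent exponentials of rate $M$, so this event has probability at most $(M\ln2)^S/S!\leqslant Ce^{-c_1J_k}$. □

### S.4 Proof of consistency and contraction rates in Theorem 3.2

(a) By (S.2) and Propositions S.4(a) and S.5(b), uniformly on $\Theta$,
$$-CT\|f-f_0\|_2^2-o_{\rm P}(T)\leqslant H_T(f)\leqslant-cT\|f-f_0\|_2^2+o_{\rm P}(T).$$
By Proposition S.1, $\|f-f_0\|_\infty>r$ implies $\|f-f_0\|_2\geqslant cr^2$. By Theorem 3.1(a), every sup-norm ball around $f_0$ in $\Theta$ has positive prior mass. Restricting the denominator of the posterior to a sufficiently small fixed ball proves the claim.

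(b) We regard the posterior as a law of $(k,f)$. Definition (3.1) is equivalent to
$$Tr_T^2=\max\big\{r_T^{-2/\bar s}\ln T,\ \ r_T^{-2\gamma/s_*}(\ln T)^{1-\gamma}\big\}.\tag{S.15}$$
Choose $\zeta>0$ with $T^\zeta=o(Tr_T^2)$. By Proposition S.6, and by (S.8) if $p<4$, the bounds of that proposition hold for $H_T$ itself with $E_T(k)=O_{\rm P}(T\psi_T^2)+o_{\rm P}(1)J_k$.

At $k=k(r_T)$, both $J_k$ and $-\ln(\rho_1(k_1)\rho_2(k_2))$ are $O(Tr_T^2)$ by (S.15). Theorem 3.1(a) therefore gives
$$\int_\Theta e^{H_T}\,\mathrm d\Pi\geqslant\exp\big(-O_{\rm P}(T\psi_T^2)\big).$$

Let $\mathcal B$ be the set of $(k,f)$ with $f\in\Theta_k$ such that $\|f-f_0\|_2>M_T\psi_T$ or $J_k>M_T^2T\psi_T^2$. With probability tending to one, the $o_{\rm P}(1)$ factor is below $c_1/3$. On $\mathcal B$ we then have
$$H_T(f)\leqslant O_{\rm P}(T\psi_T^2)-cM_T^2T\psi_T^2+c_1J_k .$$
By Theorem 3.1(b),
$$\int_\Theta e^{c_1J_k}\,\mathrm d\Pi\leqslant C\sum_k\rho_1(k_1)\rho_2(k_2)=C.\tag{S.16}$$
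Hence $\Pi_T(\mathcal B)\leqslant\exp\big(O_{\rm P}(T\psi_T^2)-cM_T^2T\psi_T^2\big)\to0$ in probability.

(c) The rate $\psi_T^{1/2}$ follows from (b) and Proposition S.1. For the other rate we may assume that $M_T\leqslant\ln T$. We may also assume that $\psi_T\leqslant T^{-1/3}$, since otherwise $T\psi_T^{3-1/s_*}\geqslant1$.

Outside $\mathcal B$ we then have $d_k\leqslant T^{2/3}$. By (S.10) and (S.11), $f$ is within $C/T$ of a polynomial of degrees less than $(n_1,n_2)$, where $n_1n_2\leqslant CM_T^2T\psi_T^2$. By (S.12), $f_0$ is within $C\psi_T$ of a polynomial of degrees less than $(n_1^*,n_2^*)$. Here $n_\nu^*\leqslant C\psi_T^{-1/s_\nu}$, so that $n_1^*n_2^*\leqslant CT\psi_T^2$.

The difference $Q$ of the two polynomials satisfies $\|Q\|_2\leqslant CM_T\psi_T$. Since $\sum_{l<n}\|L_l\|_\infty^2=n^2$,
$$\|Q\|_\infty\leqslant\max\{n_1,n_1^*\}\max\{n_2,n_2^*\}\,\|Q\|_2\leqslant CM_T^3\,T\psi_T^{3-1/s_*}.$$
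As $M_T\to\infty$ was arbitrary, the claim follows. □

### S.5 Proof of the lower bounds in Theorem 3.3

Let $f_\circ=(\delta+M_0)/2$ and $\sigma^2=2\pi f_\circ$. Let $\chi$ be a smooth function with values in $[0,1]$ and support in $(-1,1)$, equal to one on $[-1/2,1/2]$. All spectra constructed below converge to $f_\circ$ in $C^1$, which gives the compactness required for admissibility. Note that $Tb_T^2=O(1)$.

(a) This is the standard many-hypotheses argument (Tsybakov, 2009, Chapter 2). Put $r=T^{-\bar s/(2\bar s+2)}$, $n_\nu=\lceil r^{-1/s_\nu}\rceil$ and $h=\theta_Tr$, where $\theta_T\to0$ so slowly that $z_T=o(h)$. For $\omega\in\{0,1\}^{n_1\times n_2}$ and $|\lambda|\leqslant1$, define
$$A^\omega(u,\lambda)=\sigma\Big(1+h\sum_l\omega_l\,\chi(2n_1u-2l_1+1)\,\chi(2n_2|\lambda|-2l_2+1)\Big).$$
Take $A_t=A^\omega(t/T,\cdot)$, Gaussian innovations and $f_\omega=(A^\omega)^2/(2\pi)$.

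Two integrations by parts give $|a_t(j)-\sigma\mathrm I\{j=0\}|\leqslant Ch\min\{1,n_2^2/j^2\}$. These bounds sum to $O(hn_2)=o(1)$. Also $hn_1=o(1)$, and the Hölder and $C^1$ norms of $f_\omega-f_\circ$ are $O(\theta_T)$. The processes are therefore admissible.

The coefficient matrix of the process differs from that of $\sigma\varepsilon_t$ by $o(1)$ in operator norm. By Parseval's identity, the squared Hilbert-Schmidt norm of the difference is $O(Th^2)$. The covariance matrices of the observations inherit both bounds. The Kullback-Leibler divergence from this white noise is thus $O(Th^2)=o(n_1n_2)$.

The Varshamov-Gilbert bound provides $\exp(cn_1n_2)$ vectors $\omega$ with mutual Hamming distances at least $n_1n_2/8$. Their spectra are $ch$-separated in $L_2$. By Fano's inequality, the maximal error probability of any test between them tends to one. This proves (a).

(b) Put $n_\nu=\lceil r_T^{-1/s_\nu}\rceil$ and $h=\theta_Tr_T$, where $1/\ln T\leqslant\theta_T\to0$ and $z_T=o(h)$. The Gaussian process
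$$X_t=\sigma\big(\varepsilon_t+h\cos(\pi n_1t/T)\,\varepsilon_{t-n_2}\big)$$
is admissible, with
$$f_0(u,\lambda)=f_\circ\big(1+2h\cos(\pi n_1u)\cos(\pi n_2\lambda)+h^2\cos^2(\pi n_1u)\big).$$

Let $f\in\Theta_k$ satisfy $\|f-f_0\|_2\leqslant z_T$. Then $F(u)=\int_0^1f(u,\lambda)\cos(\pi n_2\lambda)\,\mathrm d\lambda$ is within $z_T$ of $f_\circ h\cos(\pi n_1u)$ in $L_2$.

A polynomial of degree less than $n_1/2$ keeps its sign on at least half of the intervals $[(l-1)/n_1,l/n_1]$. The cosine changes sign at the midpoint of each of them. Such a polynomial is therefore at $L_2$-distance at least $ch$ from $f_\circ h\cos(\pi n_1u)$.

On the other hand, $F$ is a combination of the $\beta_{k_1,j}$ with absolute weights summing to at most $M_0$. By the univariate case of Proposition S.3(a), it is within $Ck_1^2\exp(-n_1^2/(8k_1))$ of such a polynomial. It follows that $k_1\geqslant cn_1^2/\ln T$. Integrating against $\cos(\pi n_1u)$ instead gives $k_2\geqslant cn_2^2/\ln T$.

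For these $k$ we have $J_k\geqslant cr_T^{-2/\bar s}\ln T$. Under the tail condition, their total prior probability is also at most $\exp(-cr_T^{-2\gamma/s_*}(\ln T)^{1-\gamma})$. When $\gamma\leqslant1/2$ this second bound is not needed, since the first entry of (S.15) is the maximum.

Choose $\zeta$ with $T^\zeta=o(Tr_T^2)$. Proposition S.6 with $p=4$, Theorem 3.1(b) and (S.15) give
$$\int_{\Theta\cap\{\|f-f_0\|_2\leqslant z_T\}}e^{H_T}\,\mathrm d\Pi\leqslant\exp\big(O_{\rm P}(T^\zeta)-cTr_T^2\big).$$
The constant functions with $k=(1,1)$ and $|\tau-f_\circ|\leqslant h$ contribute at least $ch\exp(-CTh^2-O_{\rm P}(T^\zeta))$ to the denominator of the posterior. Since $h=o(r_T)$, the ratio tends to zero in probability.

(c) Write $\eta=\eta_T$. By enlarging $z_T$ we may assume that $z_T\geqslant\eta/\ln T$. Put $\theta=(z_T/\eta)^{1/4}\to0$ and
$$(h,L)=\begin{cases}(\eta^{2/3},\,T),&p\leqslant3,\\ (\eta,\,T\eta),&p>3.\end{cases}$$
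In both cases $m/T=o(h)$.

Let $X_t=\sigma\varepsilon_t$ with symmetric innovations. We take $\varepsilon_t^2=L^{2/p}$ with probability $1/L$ and call this an outlier. Otherwise $\varepsilon_t^2=1-\vartheta$, where $\vartheta=(L^{2/p}-1)/(L-1)$. Then $\mathrm E\varepsilon_1^2=1$, $\mathrm E|\varepsilon_1|^p\leqslant2$ and $f_0=f_\circ$. Moreover,
$$D_t=\frac{f_\circ}{2m+1}\sum_{|n-t|\leqslant m}\xi_n .$$

We claim that, with probability bounded away from zero, some function $\phi(u)$ from a finite deterministic family satisfies
$$\|\phi\|_{C^1}\leqslant C,\qquad\|\phi\|_2\leqslant C\eta,\qquad\langle\phi,D\rangle_T\leqslant-c\eta^2.\tag{S.17}$$

For $p\leqslant3$, we have $L^{2/p}=Th^2$ and $\vartheta\sim h^2$. With probability bounded below, an outlier occurs at some $t^*\in\mathcal T\cap[T/4,3T/4]$. Take $\phi(u)=-h\chi((u-t^*/T)/h)$. At least $m$ of the windows indexed by $\mathcal T$ contain $t^*$, and $\xi_n\geqslant-\vartheta$ for all $n$. Hence $\langle\phi,D\rangle_T\leqslant-ch^3+Ch^4$, which gives (S.17).

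For $p>3$, we have $\vartheta\sim h$. Take $\lfloor1/(4h)\rfloor$ disjoint intervals of length $4h$ in rescaled time. Independently, each is free of outliers with probability tending to $e^{-4}$. With probability tending to one, at least $c/h$ of them are free of outliers. Take $\phi(u)=h\sum_y\chi((u-y)/h)$, where $y$ runs over the midpoints of these intervals. On the support of $\phi$ we have $D_t=-f_\circ\vartheta$, and (S.17) follows again.

We now work on the event (S.17). Define $f_1$ by $1/f_1=1/f_\circ+\theta\phi$. The possible functions $f_1$ converge uniformly to $f_\circ$ in $C^1$ and do not depend on $\lambda$. Theorem 3.1(a) therefore applies to them uniformly, with smoothness $(1,s')$ for any fixed $s'\geqslant1$. Let
$$\mathcal N=\{k=k(z_T),\ f\in\Theta,\ \|f-f_1\|_\infty\leqslant Cz_T\}.$$
Then
$$-\ln\Pi(\mathcal N)+J_{k(z_T)}\leqslant C\big(z_T^{-1-1/s'}+z_T^{-2\gamma}\big)\ln T.\tag{S.18}$$
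We have $T\eta^2=\eta^{-a}$, where $a=(12-2p)/(3p-6)>2$ for $p<3$, and $a=2/(p-2)>1$ for $3\leqslant p<4$. The conditions on $\gamma$ ensure that $2\gamma<a$. For large $s'$, the right side of (S.18) is thus $o(\theta^2T\eta^2)$. Choose $\zeta$ so that $T^\zeta=o(\theta^2T\eta^2)$ as well.

Apply Proposition S.5(a) with $y=z_T$. Since $\min\{2/3,2/p\}\geqslant1/2$, it gives
$$\sup_{g\in\mathcal G,\ \|g\|_2\leqslant Cz_T}T|\langle g,D\rangle_T|=O_{\rm P}(\theta^2T\eta^2).$$
By Proposition S.6 and (S.16), the integral of $e^{H_T}$ over $\Theta\cap\{\|f-f_0\|_2\leqslant z_T\}$ is therefore at most $\exp(O_{\rm P}(\theta^2T\eta^2))$.

On $\mathcal N$ we have $g_f=\theta\phi+(1/f-1/f_1)$ and $\|f-f_0\|_2\leqslant C\theta\eta$. The last display, (S.17), (S.18) and Proposition S.6 yield
$$\int_{\mathcal N}e^{H_T}\,\mathrm d\Pi\geqslant\exp\big(c\theta T\eta^2-O_{\rm P}(\theta^2T\eta^2)\big).$$
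Since $\theta\to0$ and $\theta T\eta^2\to\infty$, the posterior mass of $\{\|f-f_0\|_2\leqslant z_T\}$ tends to zero in probability on the event (S.17). That event has probability bounded away from zero, which proves (c). □

## References

Berens, H. and Xu, Y. (1991). On Bernstein-Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*, 25–46. Academic Press.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25, 1–37.

Dahlhaus, R. and Polonik, W. (2006). Nonparametric quasi-maximum likelihood estimation for Gaussian locally stationary processes. *Ann. Statist.* 34, 2790–2824.

Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31, 325–343.

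Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *Ann. Statist.* 29, 1264–1280.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Häfner, F. and Kirch, C. (2017). Moving Fourier analysis for locally stationary processes with the bootstrap in view. *J. Time Ser. Anal.* 38, 895–922.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47, 2286–2319.

Kruijer, W. and van der Vaart, A. W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *J. Statist. Plann. Inference* 138, 1981–1992.

Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50, 277–302.

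Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.* 151, 239–251.

Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* 25, 38–76.

Petrone, S. (1999). Random Bernstein polynomials. *Scand. J. Statist.* 26, 373–393.

Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38, 146–180.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Bayesian nonparametric spectral analysis of locally stationary processes. arXiv:2303.11561. Journal version: *J. Amer. Statist. Assoc.* (2026), doi:10.1080/01621459.2025.2594191.

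Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
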